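# Polylogarithmically Many Quadratic Heads Are Necessary and Sufficient for the Fisher Geometry of Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubacher (2026) proved that attention with one shared quadratic metric is Bayes-correct for an exponential family exactly when the dual potential is quadratic. For other families in dimension $k$, that work gives an atlas of $O(\epsilon^{-k})$ heads whose error bound is $\epsilon$ plus a fixed floor. We turn this boundary into a two-sided head-count law. For heads with affine keys that share a softmax, the number needed for uniform posterior error $\epsilon$ is
$$\Theta\Big(\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)^{r}\Big),$$
where $r$ counts the directions in which the Fisher precision varies. The law holds for all one-parameter families, all families whose mean space contains no line, Gaussian location families, and products of these. The earlier boundary is the case $r=0$. For every remaining regular family we bracket the exponent between two explicit ranks. The upper bound uses one metric with shifted keys, while the lower bound allows each head an arbitrary matrix and bias function. If each class must be routed to a single head, the optimal count for product families is instead $\Theta(\epsilon^{-r/2})$.

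## 1. Introduction

In-context learning is often modeled as Bayesian inference carried out in a forward pass (Xie et al., 2022). In-context estimation (ICE) makes this precise: the model sees labeled observations from a hidden context and must return the posterior of the symbol behind a new observation. For Gaussian channels, Kunde et al. (2025) showed that one softmax layer can do so asymptotically, with the noise precision as its metric.

Rubacher (2026) studied the same task for exponential families. One head is exact if it receives the natural parameters as keys. Averaging a prompt produces mean parameters, however, and a key projection is affine in its input. Corollary 1 of that paper shows that a single metric on the means is exact if and only if the dual potential $A^*$ is quadratic. Its Propositions 3–4 handle the other families with an atlas of local metrics.

Two questions remain: (i) can finitely many metrics be exact where one fails, and (ii) how many heads does a given accuracy require?

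Our answers rest on one observation. Bayes' rule ignores any factor common to all classes. A class therefore does not need a key close to its natural parameter. It can use a weighted cloud of keys, provided that the cloud, seen from the natural parameter, has the same moment generating function for every class. Spline weights on a lattice match about $m$ moments per coordinate with $O(m^r)$ keys. Conversely, a cloud with fewer than $m^r$ points lies on the zero set of a low-degree polynomial, and varying curvature forces the keys off that set as the class mean moves.

**Contributions.** Write $\Lambda=\log(1/\epsilon)/\log\log(1/\epsilon)$. The ranks $\underline r\le\bar r\le k$ are defined in Section 3.

- **A Two-Sided Head-Count Law.** For every regular minimal family, $O(\Lambda^{\bar r})$ heads suffice and $\Omega(\Lambda^{\underline r})$ are necessary (Theorem 1). The ranks coincide for the standard families (Proposition 1). The earlier count was $O(\epsilon^{-k})$, with an error floor and no lower bound.

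- **The Quadratic Boundary for Any Number of Heads.** No finite collection of heads is exact unless $A^*$ is quadratic (Corollary 1).

- **No Nonlinear Router Is Needed.** With $O(\log^{2k}(1/\epsilon))$ heads, every logit can be a quadratic polynomial in the query and the class mean (Theorem 3).

- **Sharp Rates for Hard Routing.** With one head per class, $O(\epsilon^{-\bar r/2})$ heads suffice, without a floor. This is optimal for product families (Theorem 5).

- **Consequences for ICE.** Polylogarithmically many heads preserve the $n^{-1/2}$ plug-in rate. For continuous statistics the lower bound also holds for excess log-loss (Corollaries 2–3).

## 2. Setup

### 2.1. Exponential Families in Mean Coordinates

Consider a regular minimal family with density $\exp(\eta^\top T(y)-A(\eta))$ relative to a base measure, where $T(y)\in\mathbb R^k$ and $\eta$ ranges over the open natural domain $\mathcal U$. The map $\nabla A$ is an analytic diffeomorphism from $\mathcal U$ onto the mean space $\mathcal M$, which is the interior of the convex support of $T(Y)$ (Brown, 1986). With $A^*$ the convex conjugate, put
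$$F=\nabla A^*=(\nabla A)^{-1},\qquad G=\nabla^2A^*.$$
Thus $F(\mu)$ is the natural parameter, and $G(\mu)=\operatorname{Cov}_\mu(T)^{-1}$ is the Fisher precision.

Fix a compact convex set $K\subset\mathcal M$ of class means and a compact set $Q\subset\mathbb R^k$ of query statistics, both with nonempty interior. A context assigns a mean $\mu_x\in K$ to each symbol $x$ of a finite alphabet with prior $P_X$. For $t=T(y)$, the Bayes posterior is
$$P(x|t)\propto P_X(x)e^{\ell(t,\mu_x)},\qquad \ell(t,\mu)=t^\top F(\mu)-A(F(\mu)).\tag{1}$$
Up to a term in $t$ alone, $\ell$ is the negative Bregman divergence of $A^*$.

Constants $c,C>0$ may depend on the family, $K$ and $Q$, and may change from line to line. They never depend on the attention weights or the number of heads.

### 2.2. Atlases of Quadratic Heads

An *atlas* with $H$ heads consists of logits
$$s_h(t,\mu)=t^\top(W_h\mu+a_h)+b_h(\mu),\qquad h=1,\dots,H.\tag{2}$$
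Here $W_h\in\mathbb R^{k\times k}$ and $a_h\in\mathbb R^k$ are arbitrary. The biases $b_h:K\to[-\infty,\infty)$ are Borel, and at least one is finite at each $\mu$. One softmax runs over all head–symbol pairs:
$$\hat P(x|t)\propto P_X(x)e^{s(t,\mu_x)},\qquad s=\log\sum_{h=1}^He^{s_h}.\tag{3}$$
Equivalently, each head takes its own softmax, and the outputs are averaged in proportion to their normalizers. The atlas is *hard* if exactly one bias is finite at each $\mu$.

**Relation to the Earlier Model.** For $H=1$, (2) is the score class in Rubacher's Corollary 1, up to query-only terms. The dot-product implementation of Rubacher's atlas is a hard atlas with $a_h=0$. The offset $a_h$ is the usual bias of a key projection. Rubacher's error bound is proved for full squared distances, whose term $t^\top W_ht$ does not cancel between different heads (see Appendix B.5 there). Our upper bounds need no such term.

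### 2.3. Posterior Error

Define the log-odds error and its supremum by
$$E(t,\mu,\mu')=(s-\ell)(t,\mu)-(s-\ell)(t,\mu'),\qquad \Delta=\sup_{Q\times K\times K}|E|.$$

**Lemma 1** (Log-odds error determines posterior error). *The supremum of $\|\hat P(\cdot|t)-P(\cdot|t)\|_{TV}$ over all finite alphabets, priors, contexts and $t\in Q$ equals $\tanh(\Delta/4)$.*

*Proof.* By Lemma 2 of Rubacher (2026), a logit perturbation of range at most $\Delta$ moves a softmax by at most $\tanh(\Delta/4)$ in total variation. Conversely, take two symbols with means $\mu,\mu'$, and choose the prior so that the Bayes log-odds at $t$ is $-E/2$. The atlas log-odds is then $E/2$, and the distance is $\tanh(|E|/4)$. $\square$

Let $H(\epsilon)$ be the least number of heads in an atlas with $\Delta\le\epsilon$. Define $H_{\rm hard}(\epsilon)$ in the same way for hard atlases.

## 3. The Head-Count Law

### 3.1. In How Many Directions Does Curvature Vary?

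Let $V\subset\mathbb R^k$ be the span of the ranges of all differences $G(\mu)-G(\mu')$. Define
$$\bar r=\dim V,\qquad \underline r=\min_{W\in\mathbb R^{k\times k}}\ \max_{\mu\in\mathcal M}\ \operatorname{rank}(G(\mu)-W).\tag{4}$$
Taking $W$ to be a value of $G$ shows that $\underline r\le\bar r$. Each rank vanishes exactly when $A^*$ is quadratic. Minors of $G-W$ are analytic, so the maximum in (4) is attained on every cube in $\mathcal M$.

**Proposition 1** (When the ranks agree).

1. *For a one-parameter family, $\underline r=\bar r\in\{0,1\}$. For a Gaussian location family, both ranks are $0$.*
2. *If $\mathcal M$ contains no line, then $\underline r=\bar r=k$.*
3. *If the ranks agree for each of two families, then they agree for the product family, and the common value is the sum.*

*Proof.* Part 1 follows from the remarks above.

For part 2, let $\phi(w)=\sup_{t\in\mathcal M}w^\top t$. Since $\mathcal M$ contains no line, $\phi$ is finite on a nonempty open set (Rockafellar, 1970, Corollary 13.4.2). Choose a point $u$ of that set where $\phi$ is differentiable, and let $p=\nabla\phi(u)$. Fix $\eta_0\in\mathcal U$. For $w$ near $u$ we have $n^{-1}A(\eta_0+nw)\to\phi(w)$, because $\phi(w)$ is the essential supremum of $w^\top T$.

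Given $\theta>0$, choose a small $\tau>0$ with $\phi(u+\tau v)-\phi(u)-\tau v^\top p<\theta\tau$ for all signed coordinate vectors $v$. Under the parameter $\eta_n=\eta_0+nu$, for large $n$,
$$\mathbb E\,e^{n\tau v^\top(T-p)}\le e^{n\theta\tau},\qquad\text{hence}\qquad \mathbb P(|T_i-p_i|>\theta+y)\le2e^{-n\tau y}\quad(y\ge0).$$
Thus $\limsup_n\mathbb E(T_i-p_i)^2\le\theta^2$. As $\theta$ was arbitrary, $G(\mu_n)^{-1}\to0$ for $\mu_n=\nabla A(\eta_n)$. For each fixed $W$, the matrix $G(\mu_n)-W$ is therefore eventually invertible.

For part 3, $G=G_1(\mu_1)\oplus G_2(\mu_2)$, so $\bar r=\bar r_1+\bar r_2$. Given $W$, choose $\mu_1$ so that the first diagonal block of $G-W$ has an invertible submatrix of order $\underline r_1$. Keep its rows and columns, along with all those of the second block. The Schur complement of the invertible submatrix is $G_2(\mu_2)-W'$, with $W'$ independent of $\mu_2$. Its rank is at least $\underline r_2$ for some $\mu_2$. Hence $\underline r\ge\underline r_1+\underline r_2$. $\square$

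Part 2 covers every family with a bounded or nonnegative statistic, including the Bernoulli, categorical and Poisson families. It also covers the gamma, Dirichlet and Wishart families, and Gaussians with unknown mean and covariance.

### 3.2. Main Theorem

**Theorem 1** (Head-count law). *For every regular minimal exponential family and all sufficiently small $\epsilon$,*
$$c\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{\underline r}\le H(\epsilon)\le C\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{\bar r}.\tag{5}$$
*The upper bound is attained with all $W_h$ equal to one positive definite matrix. The bounds match up to constants for all families in Proposition 1.*

The proof occupies Sections 4 and 5.

**Corollary 1** (Quadratic boundary for any number of heads). *Some finite atlas has $\Delta=0$ if and only if $A^*$ is quadratic. In that case one head suffices.*

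*Proof.* If $A^*$ is quadratic, then $F$ is affine and $\ell$ has the form (2). Otherwise $\underline r\ge1$, so $H(\epsilon)\to\infty$ as $\epsilon\to0$. $\square$

## 4. Upper Bound: One Metric with Shifted Keys

### 4.1. A Spline Atlas

Assume $r:=\bar r\ge1$. Fix $\mu_*\in K$, set $W=G(\mu_*)$, and let the columns of $U\in\mathbb R^{k\times r}$ be an orthonormal basis of $V$. Integrating $G-W$ along the segment from $\mu_*$ to $\mu$ gives
$$F(\mu)=F(\mu_*)+W(\mu-\mu_*)+U\xi(\mu)\tag{6}$$
for a continuous map $\xi:K\to\mathbb R^r$. Put $D=\max_K\|\xi\|_\infty$ and $\rho=\max_Q\|U^\top t\|_\infty$.

**Theorem 2** (Spline atlas with explicit constants). *For every integer $m\ge3$ there is an atlas with all $W_h=W$ such that*
$$H\le\big((1+D\rho/\pi)m+1\big)^r,\qquad \Delta\le16r\,m^{-m}.$$

*Proof.* Let $B_m$ be the density of a sum of $m$ independent uniform variables on $[-\frac12,\frac12]$. This is the cardinal B-spline. Define
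$$S(\tau,y)=\sum_{j\in\mathbb Z}B_m(j-y)\,e^{\tau(j-y)}.$$
This function is continuous and $1$-periodic in $y$. Its Fourier coefficients are
$$c_n(\tau)=\int B_m(u)e^{(\tau-2\pi in)u}\,du=\left(\frac{2(-1)^n\sinh(\tau/2)}{\tau-2\pi in}\right)^m,$$
with $c_0(0)=1$. Thus $c_0>0$, and $|c_n|\le c_0\,(|\tau|/(2\pi|n|))^m$ for $n\ne0$. If $|\tau|\le2\pi/m$, summing the series gives $|S/c_0-1|\le4m^{-m}<\frac12$. Hence
$$|\log S(\tau,y)-\log c_0(\tau)|\le8m^{-m}\qquad\text{for all }y.\tag{7}$$

Let $\delta=2\pi/(\rho m)$. Take one head for each $j\in\mathbb Z^r$ with $\|j\|_\infty\le D/\delta+m/2$, which gives the stated count. Set
$$a_j=F(\mu_*)-W\mu_*+\delta Uj,\qquad b_j(\mu)=-A(F(\mu))+\sum_{i=1}^r\log B_m\big(j_i-\xi_i(\mu)/\delta\big).$$
By (6), $W\mu+a_j-F(\mu)=U(\delta j-\xi(\mu))$. Every omitted lattice point has zero spline weight, so
$$e^{(s-\ell)(t,\mu)}=\prod_{i=1}^rS\big(\delta(U^\top t)_i,\ \xi_i(\mu)/\delta\big).$$
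By (7), $s-\ell$ is within $8rm^{-m}$ of a function of $t$ alone. That function cancels in $E$. $\square$

### 4.2. Quadratic Biases Also Give a Polylogarithmic Count

The spline biases depend nonlinearly on $\mu$, as the biases in Rubacher's Corollary 1 may. The exponential saving does not require that freedom.

**Theorem 3** (Router-free atlas). *For every regular minimal family and all small $\epsilon$, there is an atlas with $\Delta\le\epsilon$ and $H\le C\log^{2k}(1/\epsilon)$ whose logits are, up to a common query-only term,*
$$-\tfrac\lambda2\|t-\mu-p_h\|^2-\tfrac\lambda2\|\mu-q_h\|^2+\beta_h.\tag{8}$$
*Here $p_h,q_h\in\mathbb R^k$ and $\beta_h\in\mathbb R$ are constants, and $0<\lambda\le C\log(1/\epsilon)$.*

The proof is in Appendix A.

## 5. Lower Bound: Arbitrary Metrics and Biases

In this section $r:=\underline r\ge1$. Shrinking $K$ and $Q$ cannot increase $\Delta$, so we take both to be closed cubes. We use three classical facts.

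- **(F1) Sublevel sets.** If $f$ is smooth on an interval and $|f^{(n)}|\ge\kappa>0$ there, with $n\ge1$, then $\{|f|\le\tau\}$ has length at most $C_n(\tau/\kappa)^{1/n}$ (Carbery et al., 1999).
- **(F2) Positive polynomials.** A polynomial $p$ that is positive on all of $\mathbb R^d$ satisfies $p(w)\ge c_p(1+\|w\|)^{-C_p}$ for some $c_p,C_p>0$ (Bochnak et al., 1998, Proposition 2.6.2, applied to $1/p$).
- **(F3) Remez inequality.** If $X$ is a subset of positive measure of a convex body $B\subset\mathbb R^r$, and $\Pi$ is a polynomial of degree at most $d$, then $\sup_B|\Pi|\le(4r\operatorname{vol}B/\operatorname{vol}X)^d\sup_X|\Pi|$ (Brudnyi and Ganzburg, 1973).

### 5.1. Key Errors Fill an $r$-Dimensional Volume

**Lemma 2** (Uniform sublevel bound). *Let $\mathcal V$ be a finite-dimensional space of analytic functions on $\mathcal M$, with the $L^2(K)$ norm. There are $C,\gamma>0$ such that, for all nonzero $J\in\mathcal V$ and $0<\tau\le1$,*
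$$\operatorname{vol}\{\mu\in K:|J(\mu)|\le\tau\|J\|\}\le C\tau^\gamma.$$

*Proof.* Let $\|J_0\|=1$ and $\mu_0\in K$. By analyticity, some directional derivative $\partial_u^nJ_0(\mu_0)$ with $n\ge0$ is nonzero. It stays bounded away from zero for $J$ near $J_0$ and $\mu$ in a small ball about $\mu_0$. Applying (F1) on the chords parallel to $u$ gives the bound on that ball; the case $n=0$ is immediate. Finitely many such neighborhoods cover the product of the unit sphere of $\mathcal V$ with $K$. $\square$

**Lemma 3** (Volume of key errors). *Let $N\ge2$ and $\|W\|\le N$, and let $S\subset K$ be Borel with volume at least $1/N$. There is a set $I$ of $r$ coordinates such that $\{(W\mu-F(\mu))_I:\mu\in S\}$ contains a Borel set of $r$-dimensional volume at least $N^{-C}$.*

*Proof.* The $r\times r$ minors $J^W_{I,I'}(\mu)$ of $W-G(\mu)$ lie in the space $\mathcal V$ spanned by products of at most $r$ entries of $G$. This space does not depend on $W$. The function
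$$p(W)=\sum_{I,I'}\|J^W_{I,I'}\|^2_{L^2(K)}$$
is a polynomial, and it is positive everywhere by the definition of $\underline r$. By (F2), some minor $J=J^W_{I,I'}$ has norm at least $N^{-C}$. By Lemma 2, after increasing $C$, we have $|J|\ge N^{-C}$ on a set $S'\subset S$ of volume at least $1/(2N)$.

The matrix $M(\mu)=(W-G(\mu))_{I,I'}$ has norm $O(N)$. On $S'$ its least singular value is therefore at least some $\kappa=N^{-C}$. Since $G$ is Lipschitz on $K$, we can cut $K$ into at most $N^C$ cubes on each of which $M$ oscillates by at most $\kappa/2$. One of them meets $S'$ in volume at least $N^{-C}$. By Fubini's theorem, we can fix the coordinates outside $I'$ so that the resulting slice of this cube meets $S'$ in $r$-dimensional volume at least $N^{-C}$.

On this convex slice, the map $\mu_{I'}\mapsto(W\mu-F(\mu))_I$ has derivative $M$. The derivative stays within $\kappa/2$ of a fixed matrix with least singular value at least $\kappa$, so the map is injective. Its Jacobian is at least $N^{-C}$ in absolute value on $S'$. The change-of-variables formula gives the claim. $\square$

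### 5.2. A Polynomial Obstruction

**Theorem 4** (Error of an arbitrary atlas). *Let an atlas have $H\ge2$ heads, and put $m=\lfloor H^{1/r}\rfloor$. Then $|E|>H^{-Cm}$ on a subset of $Q\times K\times K$ of relative volume at least $\beta:=\frac14(4m+1)^{-k}$. In particular,*
$$\Delta\ge\exp\big(-CH^{1/r}\log H\big).\tag{9}$$

*Proof.* Let $0<\epsilon\le1$, and call a triple *bad* if $|E|>\epsilon$. Suppose that the bad triples have relative volume at most $\beta$. It suffices to prove $\epsilon\ge H^{-Cm}$. Since $H\ge2$, constant factors can be absorbed into powers of $H$.

**Step 1: Normalize on a Small Grid of Queries.** Choose $\mu_0\in K$ such that $(t,\mu,\mu_0)$ is bad for at most a $\beta$ fraction of the pairs $(t,\mu)$. Consider the affine functions $t\mapsto(s_h-\ell)(t,\mu_0)$ with $b_h(\mu_0)$ finite. Two distinct such functions agree on at most a hyperplane, which gives at most $H^2$ hyperplanes.

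Let $\sigma=cH^{-2}$. The points $t_0\in Q$ for which $t_0+[-\sigma,\sigma]^k$ meets a given hyperplane, or leaves $Q$, have relative volume $O(\sigma)$. For small $c$, at least half of $Q$ therefore consists of points whose cube lies in $Q$ and misses all the hyperplanes. Put
$$\delta=\sigma/(2m),\qquad\Gamma=\delta\{-2m,\dots,2m\}^k.$$
Averaged over these points $t_0$, the fraction of $\mu$ for which some triple $(t_0+g,\mu,\mu_0)$ with $g\in\Gamma$ is bad is at most $2|\Gamma|\beta=\frac12$. Fix such a $t_0$ for which this fraction is at most $\frac12$, and let $K_0$ be the set of remaining means.

One of the affine functions, say $\psi$, is the largest throughout $t_0+[-\sigma,\sigma]^k$. Put $z_h(\mu)=W_h\mu+a_h-F(\mu)-\nabla\psi$. Then
$$\Phi_\mu(g):=\exp\{(s-\ell)(t_0+g,\mu)-\psi(t_0+g)\}=\sum_hv_h(\mu)e^{g^\top z_h(\mu)}$$
for Borel weights $v_h\ge0$. By the choice of $\psi$, we have $1\le\Phi_{\mu_0}\le H$ on $\Gamma$. Also $\Phi_\mu(g)=\Phi_{\mu_0}(g)e^{E(t_0+g,\mu,\mu_0)}$. Hence, for $\mu\in K_0$ and $g\in\Gamma$,
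$$\tfrac13\le\Phi_\mu(g)\le3H,\qquad|\Phi_\mu(g)-\Phi_{\mu_0}(g)|\le2\epsilon H.\tag{10}$$

**Step 2: Find a Heavy Head of Moderate Norm.** Taking $g=0$ in (10) shows that each $\mu\in K_0$ has a head of weight at least $1/(3H)$. So there are a head $h_*$ and a Borel set $S\subset K_0$, of relative volume at least $1/(2H)$ in $K$, on which $v_{h_*}\ge1/(3H)$.

The signed coordinate vectors of length $\sigma$ belong to $\Gamma$. Applying (10) to them gives
$$\|z_{h_*}(\mu)\|_\infty\le\sigma^{-1}\log(9H^2)\qquad(\mu\in S).\tag{11}$$
As $F$ is bounded on $K$, each nonzero row $w$ of $W_{h_*}$ confines $S$ to a slab of width at most $H^C/\|w\|$. Comparing volumes gives $\|W_{h_*}\|\le H^C$. Lemma 3 now provides a set $I$ of $r$ coordinates such that $(z_{h_*}(S))_I$ contains a Borel set of volume at least $H^{-C}$.

Define $\omega_h(\mu)=(e^{\delta z_{h,i}(\mu)})_{i\in I}\in\mathbb R^r$. By (11), the coordinates of $\omega_{h_*}$ lie in $[1/(3H),3H]$ on $S$. The coordinatewise exponential is injective and has Jacobian at least $(\delta/(3H))^r$ there. Thus $\omega_{h_*}(S)$ contains a Borel set
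$$X\subset[-3H,3H]^r,\qquad\operatorname{vol}X\ge H^{-C}.\tag{12}$$

**Step 3: Annihilate the Reference Keys.** Since $(m+1)^r>H$, some polynomial
$$\Pi(\omega)=\sum_{\alpha\in\{0,\dots,m\}^I}p_\alpha\omega^\alpha,\qquad\sum_\alpha|p_\alpha|=1,$$
with real coefficients vanishes at all the points $\omega_h(\mu_0)$. Extend each $\alpha$ by zeros outside $I$, so that $\delta(\alpha+\alpha')\in\Gamma$. For every $\mu$,
$$\sum_hv_h(\mu)\,\Pi(\omega_h(\mu))^2=\sum_{\alpha,\alpha'}p_\alpha p_{\alpha'}\,\Phi_\mu\big(\delta(\alpha+\alpha')\big).$$
This expression is zero at $\mu_0$. By (10), it is at most $2\epsilon H$ on $K_0$. The terms on the left are nonnegative, so keeping only $h_*$ gives
$$\sup_X|\Pi|\le H\sqrt{6\epsilon}.\tag{13}$$

**Step 4: Apply the Remez Inequality.** The coefficients of $\Pi$ in the tensor Chebyshev basis are at most $2^r\sup_{[-1,1]^r}|\Pi|$ in absolute value. The monomial coefficients of the $n$th Chebyshev polynomial have absolute sum at most $3^n$. Therefore
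$$1=\sum_\alpha|p_\alpha|\le3^{r(m+1)}\sup_{[-1,1]^r}|\Pi|.$$
The degree of $\Pi$ is at most $rm$. Applying (F3) with $B=[-3H,3H]^r$, and then (12) and (13), gives $1\le H^{Cm}\sqrt\epsilon$. $\square$

*Proof of Theorem 1.* If $A^*$ is quadratic, both ranks vanish and one head with $W=G$ is exact. Otherwise apply Theorem 2 with $m=\lceil2\Lambda\rceil$. Then $m\log m\ge(2-o(1))\log(1/\epsilon)$, which gives the upper bound.

For the lower bound, take an atlas with $\Delta\le\epsilon$, and add an inactive head if $H=1$. By (9), $\log(1/\epsilon)\le CH^{1/r}\log H$. If $H\le\log^r(1/\epsilon)$, then $\log H\le r\log\log(1/\epsilon)$, and so $H^{1/r}\ge c\Lambda$. If $H>\log^r(1/\epsilon)$, the bound is immediate. $\square$

## 6. What Does Hard Routing Cost?

Rubacher's atlas sends each class to one chart. Under that restriction the floor can still be removed and the exponent at least halved, but the count remains polynomial in $1/\epsilon$.

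**Theorem 5** (Hard atlases). *If $A^*$ is not quadratic, then for small $\epsilon$,*
$$c\,\epsilon^{-1/2}\le H_{\rm hard}(\epsilon)\le C\epsilon^{-\bar r/2}.$$
*For a product of $r$ nonquadratic one-parameter families, possibly with an additional Gaussian location factor, $H_{\rm hard}(\epsilon)=\Theta(\epsilon^{-r/2})$.*

*Proof.* For $v\perp V$, the vector $G(\mu)v$ is constant. The symmetric tensor $\nabla^3A^*$ therefore vanishes whenever one argument lies in $V^\perp$. Taylor's formula gives
$$\|F(\mu)-F(\mu')-G(\mu')(\mu-\mu')\|\le C\|U^\top(\mu-\mu')\|^2\qquad(\mu,\mu'\in K).$$
Choose $O(\epsilon^{-\bar r/2})$ points $\mu_h\in K$ whose projections form a $c\sqrt\epsilon$-net of $U^\top K$. Route each $\mu$ to the head with the nearest projection, breaking ties by index. Set $W_h=G(\mu_h)$ and $a_h=F(\mu_h)-W_h\mu_h$, and let $b_h=-A\circ F$ on the cell of head $h$. For small $c$, this gives $|s-\ell|\le\epsilon/2$.

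Conversely, let a hard atlas have $\Delta\le\epsilon$, and fix $\mu_0$. The function $E(\cdot,\mu,\mu_0)$ is affine and bounded by $\epsilon$ on a ball. Its gradient thus has norm at most $\epsilon'=C\epsilon$. Each routing cell is therefore contained in a set
$$S=\{\mu\in K:\|F(\mu)-L(\mu)\|\le\epsilon'\}$$
with $L$ affine.

If $A^*$ is not quadratic, there are a unit vector $u$ and a ball in $K$ on which $|\partial_u^3A^*|\ge c$. Apply (F1) with $n=2$ to $u^\top(F-L)$ along the chords parallel to $u$. Each $S$ meets the ball in volume $O(\sqrt\epsilon)$, so $H\ge c\epsilon^{-1/2}$.

In the product case, $F_j(\mu)=f_j(\mu_j)$ for $j\le r$. Choose a box $B\subset K$ on which $|f_j''|\ge c$ for all $j\le r$. Let $Z_1,\dots,Z_r$ be independent standard Gaussians. Since $\mathbf 1\{|y|\le\epsilon'\}\le e^{1/2}\,\mathbb Ee^{iZ_jy/\epsilon'}$,
$$\operatorname{vol}(S\cap B)\le e^{r/2}\,\mathbb E\left|\int_B\exp\Big(\frac i{\epsilon'}\sum_{j\le r}Z_j\big(f_j(\mu_j)-L_j(\mu)\big)\Big)d\mu\right|.$$
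Because $L$ is affine, the integral factors over coordinates. Van der Corput's lemma states that $|\int e^{i\varphi}|\le8\kappa^{-1/2}$ on any interval where $|\varphi''|\ge\kappa$ (Stein, 1993, Chapter VIII). Factor $j\le r$ is thus at most $C(\epsilon'/|Z_j|)^{1/2}$, and the other factors are bounded. As $\mathbb E|Z_j|^{-1/2}<\infty$, each cell meets $B$ in volume $O(\epsilon^{r/2})$. Hence $H\ge c\epsilon^{-r/2}$. $\square$

For $k$ independent Poisson coordinates, the optimal count is therefore $\Theta(\epsilon^{-k/2})$ with hard routing and $\Theta(\Lambda^k)$ without that restriction.

## 7. Consequences for In-Context Estimation

### 7.1. Plug-In ICE

Fix a context and a positive prior, and draw a prompt of $n$ independent labeled observations. Let $\hat\mu_x$ be the projection onto $K$ of the average statistic of class $x$, or any point of $K$ if that class is absent. Let $\hat P_n$ be (3) evaluated at these estimates.

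**Corollary 2** (Heads sufficient for the plug-in rate). *There is an atlas with $O((\log n/\log\log n)^{\bar r})$ heads, independent of the context, such that*
$$\mathbb E\sup_{t\in Q}\|\hat P_n(\cdot|t)-P(\cdot|t)\|_{TV}=O(n^{-1/2}).$$
*The constant in the error may also depend on the prior.*

*Proof.* Apply Theorem 1 with $\epsilon=n^{-1/2}$. The score $\ell$ is Lipschitz in $\mu$ on $Q\times K$, so softmax stability bounds the error by $\Delta/4+C\max_x\|\hat\mu_x-\mu_x\|$. Except with exponentially small probability, every class appears at least $nP_X(x)/2$ times. Covariances are bounded on $K$, and projection onto $K$ does not increase the distance to $\mu_x$. The expected maximum is therefore $O(n^{-1/2})$. $\square$

### 7.2. Excess Log-Loss

**Corollary 3** (Average-case lower bound). *Suppose that $\underline r\ge1$ and that the law of $T(Y)$ dominates a positive multiple of Lebesgue measure on some cube. Draw the means of two equally likely symbols independently and uniformly from $K$, and give the atlas these true means. Every atlas with $H\ge2$ heads then has excess cross-entropy*
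$$\mathbb E\,\mathrm{KL}(P\,\|\,\hat P)\ge\exp\big(-CH^{1/\underline r}\log H\big).$$
*If $T(Y)$ is bounded, the value $\exp(-cH^{1/\bar r}\log H)$ is achievable for all large $H$.*

*Proof.* Take $Q$ to be that cube. The law of $(t,\mu_1,\mu_2)$ dominates a positive multiple of Lebesgue measure on $Q\times K\times K$. The Bayes log-odds is bounded there, so Pinsker's inequality gives $\mathrm{KL}\ge c\min(E^2,1)$. Integrate over the set supplied by Theorem 4.

For the last claim, let $Q$ contain the support of $T(Y)$. Then use $\mathrm{KL}\le\Delta$ and Theorem 2. $\square$

## 8. Related Work

The closest work is Rubacher (2026), from which we take the problem, the one-metric boundary, the atlas viewpoint and the softmax stability bound. That paper mentions soft gating in its Remark 1 without deriving a rate for it. It builds on Gaussian ICE (Kunde et al., 2025) and on the Bregman form of exponential families (Banerjee et al., 2005). A joint softmax over several keys per token, including shifted copies of one key, appears in Nguyen et al. (2022). They motivate it by Gaussian-mixture approximation of a single density. Here one set of affine keys must serve a continuum of class means.

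Ma et al. (2024) determine the number of components needed to approximate a one-dimensional Gaussian location mixture, which is of order $\Lambda$ for a fixed compact support. Moment matching and the low rank of finitely supported moment matrices are central there, and Step 3 of Theorem 4 uses the same rank principle. In our problem the common mixing law is chosen by the atlas and may itself have few atoms. The obstruction must instead come from the curvature of $F$, through Lemma 3. The scale $\Lambda$ also governs polynomial approximation of the exponential (Aggarwal and Alman, 2022).

The spline calculation in Theorem 2 follows Schoenberg (1946) and Strang and Fix (1973). Appendix A combines Gaussian deconvolution (Maz'ya and Schmidt, 2007; Kruijer et al., 2010) with the contour analysis of the trapezoidal rule (Trefethen and Weideman, 2014).

Other head-count results concern different targets. Sagitova et al. (2026) attain the Bayes risk in a single-location model with one head per support point of the prior. Gabet et al. (2026) realize a Gaussian-mixture denoiser with two heads. Raikova (2026) studies convex mixtures of separately normalized scalar heads.

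## 9. Discussion and Limitations

**Scope.** If $\underline r<\bar r$, Theorem 1 only brackets the exponent. The hard-routing rate is proved sharp only for product families, and we do not claim that the count in Theorem 3 is optimal. All rates hold in fixed dimension as $\epsilon\to0$.

**Discrete Statistics.** Like the original boundary, the lower bounds let $t$ range over a set with interior. For Bernoulli or Poisson data they describe the score on such a region, and fewer heads may suffice on the observable lattice points alone. The upper bounds apply to every observation whose statistic lies in $Q$.

**Architecture and Training.** Theorem 4 uses the positivity of the mixture and the fact that each logit is affine in $t$. It does not cover signed combinations of heads, nonlinear query features or depth. We prove nothing about the weights found by training.

## 10. Conclusion

No finite atlas is exact beyond the quadratic case, but approximation is cheap. For the standard exponential families, accuracy $\epsilon$ costs $\Theta(\Lambda^r)$ heads, where $r$ is the number of directions of varying curvature. One Fisher precision matrix with shifted keys attains this order, and giving each head its own metric cannot improve it.

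## A. Proof of the Router-Free Bound

**Lemma 4** (Positive Gaussian sums). *Let $f$ be positive and real analytic near a compact set $Z\subset\mathbb R^d$. For large $\lambda$, there are $O(\lambda^d)$ points $u_h$ and weights $w_h>0$ such that*
$$\sup_{z\in Z}\Big|f(z)-\sum_hw_he^{-\lambda\|z-u_h\|^2/2}\Big|\le Ce^{-c\lambda}.$$
*The constants depend only on $f$ and $Z$.*

*Proof.* A dilation changes $\lambda$ by a constant factor. We may therefore assume that $f$ is holomorphic and bounded within sup-distance $5$ of $Z$ in $\mathbb C^d$, that $f(\bar w)=\overline{f(w)}$ there, and that $f\ge c$ at the real points of this set.

Let $\gamma$ denote the $N(0,\lambda^{-1})$ density, or its $d$-fold product. For real $u$ within sup-distance $1$ of $Z$, put
$$g(u)=\int_{[-1,1]^d}f(u+iy)\gamma(y)\,dy.$$
This is real and converges uniformly to $f(u)$, so it is positive for large $\lambda$. Our approximation is
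$$\tilde f(z)=\lambda^{-d}\sum_ug(u)\gamma(u-z),$$
summed over the $O(\lambda^d)$ points $u\in\lambda^{-1}\mathbb Z^d$ within sup-distance $1$ of $Z$.

Fix $z\in Z$. Terms with $\|u-z\|_\infty>1$ contribute $O(\lambda^{d/2}e^{-\lambda/2})$. The remaining sum is $(\mathcal L_{z_1}\otimes\dots\otimes\mathcal L_{z_d})f$, where
$$\mathcal L_x\varphi=\lambda^{-1}\sum_{u\in\lambda^{-1}\mathbb Z,\ |u-x|\le1}\ \int_{-1}^1\varphi(u+iy)\gamma(u-x)\gamma(y)\,dy.$$
We claim that
$$|\mathcal L_x\varphi-\varphi(x)|\le Ce^{-\lambda/4}\tag{14}$$
whenever $\varphi$ is holomorphic and bounded by $1$ on $|w-x|\le4$. Taking $\varphi=1$ then shows that the positive functional $\mathcal L_x$ has bounded mass. The lemma follows by applying (14) one coordinate at a time.

To prove (14), fix $y\in[-1,1]$ and let $\psi(w)=\varphi(w+iy)\gamma(w-x)$. Let $\alpha$ and $\beta$ lie half a lattice step outside the first and last summation points. They are within $1/(2\lambda)$ of $x-1$ and $x+1$. The residue theorem and Cauchy's theorem on the rectangle $[\alpha,\beta]+i[-\frac12,\frac12]$ give
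$$\lambda^{-1}\sum_u\psi(u)-\int_\alpha^\beta\psi=\oint\psi(w)\Big[\frac{\cot(\pi\lambda w)}{2i}+\frac{\operatorname{sgn}\operatorname{Im}w}2\Big]dw.$$
The bracket has modulus $|q/(1-q)|$, where $q=e^{2\pi i\lambda w}$ in the upper half-plane and $q=e^{-2\pi i\lambda w}$ in the lower.

On the vertical sides, $q<0$ and $|\psi|=O(\sqrt\lambda\,e^{-3\lambda/8})$. On the horizontal sides, $|q|=e^{-\pi\lambda}$ and $|\psi|\le\sqrt\lambda\,e^{\lambda/8}$. The contour integral is thus $O(e^{-\lambda/4})$.

Up to this error, $\mathcal L_x\varphi$ is the integral of $\varphi$ over $[\alpha,\beta]+i[-1,1]$ against a rotation-invariant planar Gaussian centered at $x$. This rectangle contains the disc of radius $0.9$ about $x$. By the mean value property, the disc contributes $\varphi(x)(1-e^{-0.405\lambda})$. The remaining Gaussian mass is at most $e^{-0.405\lambda}$. This proves (14). $\square$

*Proof of Theorem 3.* Apply Lemma 4 with $d=2k$,
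$$Z=\{(t-\mu,\mu):t\in Q,\ \mu\in K\},\qquad f(t-\mu,\mu)=e^{\ell(t,\mu)}.$$
Write $u_h=(p_h,q_h)$ and $\beta_h=\log w_h$. Since $f$ is bounded below on $Z$, a choice $\lambda=C\log(1/\epsilon)$ puts the log-sum-exp of the logits (8) within $\epsilon/2$ of $\ell$. Adding the common term $\frac\lambda2\|t\|^2$ leaves $E$ unchanged. It puts each logit in the form (2), with $W_h=\lambda\,\mathrm{Id}$, $a_h=\lambda p_h$ and a quadratic bias. $\square$
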